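# An Elementary Bound on the Duality Gap of Variance-Constrained Stochastic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic graph neural networks (SGNNs) process signals over random graphs, and Gao and Isufi proposed to limit their fluctuations by training under moment constraints. The main guarantee for this strategy bounds the duality gap when the SGNN approximates a class of functions to accuracy $\epsilon$. We prove in a few lines that the gap is at most $2C_\ell\epsilon$, where $C_\ell$ is the Lipschitz constant of the loss. The proof uses neither strong duality nor a perturbation or stability analysis. The original bound consists of $C_\ell\epsilon$ plus multiplier and smoothing terms. We show that it is false as printed and that our factor two cannot be lowered. We also prove the original formula, without its remainder, once the multipliers are taken from a tightened problem. Lastly, counting single edge changes gives a short proof of the accompanying variance bound at full strength.

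## I. Introduction

When a graph neural network runs on a physical network, links fail and reappear, and the output becomes a random vector. Stochastic graph neural networks (SGNNs) [2] bring this randomness into training by minimizing the expected cost. Since a good average does not rule out poor realizations, Gao and Isufi [1] constrained the first two moments of the output and trained in the dual domain. The training problem is non-convex, so the method rests on a bound for its duality gap. That bound, [1, Theorem 2], is the main theorem we revisit.

Eisen et al. [3] obtained a bound of this type for wireless resource allocation. Chamon and Ribeiro [4] treated constrained learning, with a bound involving the multipliers of a problem with tightened constraints. The works in [5] and [6] extended this theory to non-convex losses and pointwise constraints. All of them compare the parameterized problem with a functional problem that has no duality gap. Without convexity, the latter property comes from Lyapunov's theorem on vector measures or its weak form [7]–[9]. The proof in [1] takes this route through [7]. It then adds a spectral stability analysis, six estimates that transfer the cost and constraints, and a sensitivity inequality.

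We observe that the hypotheses permit a much shorter route. Strong duality in [7] requires a class of functions that is closed under splicing, and Rahimi et al. [9] have pointed out the conflict between this requirement and classes of limited complexity. We make the conflict quantitative. An SGNN cannot follow a function that alternates rapidly between two others. If it still approximates that function to accuracy $\epsilon$, the two must lie within $2\epsilon$ of each other, and the gap bound follows. This is akin to the result of Cellina and Mariconda [10] relating the non-compactness of a decomposable set to its diameter. We prove directly the form we need.

The paper makes three contributions.

(i) *Variance (Section III):* We prove the variance bound [1, Theorem 1], with a constant at least as good, by examining one edge change at a time.

(ii) *Duality gap (Section IV-B):* Our main result bounds the gap by $2C_\ell\epsilon$. Thus [1, Theorem 2] holds once its leading coefficient is doubled, and all its other terms can then be deleted. Alternatively, its formula holds unchanged with tightened multipliers.

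(iii) *Sharpness (Section IV-C):* A four-node example shows that some correction of the printed statement is unavoidable and that the factor two is optimal.

Section V concludes the paper. The appendices contain the proofs, none of which uses a result of [1].

## II. Stochastic Graph Neural Network

Consider an undirected, unweighted graph on $n$ nodes, with its adjacency or Laplacian matrix as shift operator. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|f\|_*=(\mathbb E\|f\|^2)^{1/2}$ for a random vector $f$.

**Definition 1** (GRES$(p,q)$ model [1]). A realization of the graph drops each of $M_d$ designated edges with probability $p$ and adds each of $M_a$ designated non-edges with probability $q$, all independently.

**Architecture.** A stochastic graph filter on realizations $\mathbf S_1,\dots,\mathbf S_K$ and its frequency response are
$$
\mathbf H=\sum_{k=0}^K h_k\mathbf S_k\cdots\mathbf S_1,\qquad h(\boldsymbol\lambda)=\sum_{k=0}^K h_k\lambda_1\cdots\lambda_k .
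$$
An SGNN computes
$$
\mathbf x_\ell^i=\sigma\Big(\sum_j\mathbf H_\ell^{ij}\mathbf x_{\ell-1}^j\Big),\qquad \ell=1,\dots,L, \tag{1}
$$
where $\sigma$ acts entrywise. There is one input $\mathbf x$, one output, and $F$ features per hidden layer, with $F=1$ if $L=1$. Each filter has its own independent realizations. Let $\mathbf S_{P:1}$ list all the realizations and $\mathcal H$ all the coefficients. As in the analysis of [1], we hold $\mathbf x$ fixed, and we denote the output by $\boldsymbol\Phi_{\mathcal H}=\boldsymbol\Phi(\mathbf x;\mathbf S_{P:1},\mathcal H)$.

Let $\Lambda\subset\mathbb R$ have at least two points and contain the eigenvalues of all realizations. The assumptions are numbered as in [1].

**Assumption 1.** On $\Lambda^K$, every frequency response is $C_L$-Lipschitz and satisfies $|h|\le1$.

**Assumption 2.** The nonlinearity is $C_\sigma$-Lipschitz and $\sigma(0)=0$.

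**Assumption 3.** Every real random variable $z$ satisfies $\operatorname{Var}[\sigma(z)]\le\operatorname{Var}[z]$.

The coefficients range over a closed set $\Theta$ on which Assumption 1 holds. This set is compact. Indeed, $h$ is affine in each variable, so for distinct $\lambda,\lambda'\in\Lambda$ the maximum of $|h|$ on $\{\lambda,\lambda'\}^K$ is a norm on its coefficients.

**Training problem.** Let $c(\mathbf z)$ be the training loss of an output $\mathbf z$. For a random vector $f$, define
$$
J(f)=\mathbb E[c(f)],\qquad \mathbf g(f)=\Big(C_f-\tfrac1n\mathbb E[\mathbf 1^\top f],\ \ \tfrac1n\|f\|_*^2-C_s\Big)^{\!\top}.
$$
The problem of [1] is
$$
\mathbb P=\min\{J(\boldsymbol\Phi_{\mathcal H}):\ \mathcal H\in\Theta,\ \mathbf g(\boldsymbol\Phi_{\mathcal H})\le\mathbf 0\}, \tag{2}
$$
which is taken there, and here, to have a solution. Its dual function and dual value are
$$
\mathcal D(\boldsymbol\gamma)=\min_{\mathcal H\in\Theta}\big[J(\boldsymbol\Phi_{\mathcal H})+\boldsymbol\gamma^\top\mathbf g(\boldsymbol\Phi_{\mathcal H})\big],\qquad \mathbb D=\sup_{\boldsymbol\gamma\ge\mathbf 0}\mathcal D(\boldsymbol\gamma).
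$$
Evaluating the bracket at a solution of (2) gives $\mathbb D\le\mathbb P$.

## III. Variance Analysis

The constraints in (2) serve to control $\operatorname{Var}[\boldsymbol\Phi]=\frac1n\|\boldsymbol\Phi-\mathbb E\boldsymbol\Phi\|_*^2$. The following bound on this quantity is independent of the duality analysis.

**Theorem 1.** *Let Assumptions 1–3 hold and put $s=\min(1,C_\sigma)$. Then*
$$
\operatorname{Var}[\boldsymbol\Phi_{\mathcal H}]\le\frac{4KLF^{2L-3}s^{2L}}{n}\,C_L^2\big(M_dp(1-p)+M_aq(1-q)\big)\|\mathbf x\|^2+\mathcal O(R), \tag{3}
$$
*where $R=p^2(1-p)^2+q^2(1-q)^2$ and the implied constant does not depend on $p$ or $q$.*

*Proof.* See Appendix A. ∎

Since $Ls^{2L}\le\sum_{\ell=1}^LC_\sigma^{2\ell-2}$, this implies [1, Theorem 1]. The proof in [1], following [2], expands second moments around the mean graph. We instead compare with the output on the most likely graph, much as [11] compares with the nominal one. Only single edge changes matter to first order, and each alters a filter by one matrix product.

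## IV. Duality Gap

We first recall the generalized problem in which the hypotheses of [1] are expressed. We then bound the gap and show that the bound is sharp.

### A. Problem Generalization

Fix a radius $0<\tau<1/2$, denoted by $\varepsilon$ in [1]. Let $\widetilde{\mathbf S}_k=\mathbf S_k+\mathbf E_k$, where the $\mathbf E_k$ are drawn independently and uniformly from $\{\mathbf E\in\mathbb R^{n\times n}:\|\mathbf E\|\le\tau\}$. The sequence $\widetilde{\mathbf S}_{P:1}$ ranges over a compact set $\widetilde{\mathcal M}$. Balls around distinct realizations are disjoint, so both $\boldsymbol\Phi_{\mathcal H}$ and $\widetilde{\boldsymbol\Phi}_{\mathcal H}=\boldsymbol\Phi(\mathbf x;\widetilde{\mathbf S}_{P:1},\mathcal H)$ are functions on $\widetilde{\mathcal M}$.

The generalized problem minimizes $J(f)$ subject to $\mathbf g(f)\le\mathbf 0$ over a domain $\mathcal F$ of square-integrable functions $f:\widetilde{\mathcal M}\to\mathbb R^n$. Its dual function is
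$$
\widetilde{\mathcal D}(\boldsymbol\gamma)=\inf_{f\in\mathcal F}\big[J(f)+\boldsymbol\gamma^\top\mathbf g(f)\big].
$$
The domain is left implicit in [1]. We use only two properties on which the argument there also depends.

- **(F1)** $\mathcal F$ contains every $\boldsymbol\Phi_{\mathcal H}$. This underlies the dual lower bound in [1, Appendix C].
- **(F2)** $\mathcal F$ is *decomposable*: if $f,f'\in\mathcal F$, so is the function equal to $f$ on a measurable set and to $f'$ elsewhere. This is a hypothesis of [7, Theorem 1], which [1] invokes for strong duality.

For example, $\mathcal F$ may consist of all measurable functions with values in a ball containing the SGNN outputs.

**Assumption 4.** For each $f\in\mathcal F$ there is $\mathcal H\in\Theta$ with $\|f-\widetilde{\boldsymbol\Phi}_{\mathcal H}\|_*\le\epsilon$.

**Assumption 5.** The loss $c$ is $C_\ell$-Lipschitz. Consequently, $|J(f)-J(f')|\le C_\ell\|f-f'\|_*$.

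**Assumption 6.** All outputs satisfy $\|\boldsymbol\Phi_{\mathcal H}\|\le C_y$.

Put $C_B=KC_LLC_\sigma^LF^{L-1}\|\mathbf x\|$ and
$$
B(\boldsymbol\gamma)=\Big(C_\ell+\frac{\gamma_1}{\sqrt n}+\gamma_2\Big(\frac{2C_y}{\sqrt n}+\frac\epsilon n\Big)\Big)\epsilon+\Big(C_\ell+\frac{\gamma_1+2C_y\gamma_2}{\sqrt n}\Big)C_B\tau .
$$
The assertion of [1, Theorem 2] is
$$
|\mathbb P-\mathbb D|\le B(\widetilde{\boldsymbol\gamma}^*)+\mathcal O(\tau^2), \tag{4}
$$
where $\widetilde{\boldsymbol\gamma}^*$ maximizes $\widetilde{\mathcal D}$ over $\boldsymbol\gamma\ge\mathbf 0$. Note that $B(\boldsymbol\gamma)=C_\ell\delta+\mathbf b^\top\boldsymbol\gamma$ with
$$
\delta=\epsilon+C_B\tau,\qquad \mathbf b=\Big(\frac{\delta}{\sqrt n},\ \frac{2C_y\delta}{\sqrt n}+\frac{\epsilon^2}{n}\Big)^{\!\top}.
$$
The *tightened problem* is the generalized problem with constraints $\mathbf g(f)+\mathbf b\le\mathbf 0$. Its dual function is $\widetilde{\mathcal D}(\boldsymbol\gamma)+\mathbf b^\top\boldsymbol\gamma$.

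### B. Duality Analysis

Our main result gives two valid forms of (4).

**Theorem 2.** *Consider problem (2) under Assumptions 1, 2, 4 and 5.*

*(a) The duality gap satisfies*
$$
0\le\mathbb P-\mathbb D\le2C_\ell\,\epsilon. \tag{5}
$$

*(b) Let Assumption 6 also hold, and let $\Lambda\supseteq[-\rho,\rho]$, where $\rho$ bounds the norms of the shift operators in $\widetilde{\mathcal M}$. If $\boldsymbol\gamma^{\mathbf b}$ is an optimal dual variable of the tightened problem, then*
$$
0\le\mathbb P-\mathbb D\le B(\boldsymbol\gamma^{\mathbf b}). \tag{6}
$$

*Proof.* See Appendix B. ∎

Three points help to interpret the result.

1. *Multiplier-free bound.* Part (a) does not involve $\tau$, $C_y$ or any dual variable, and it needs no strict feasibility. Its proof uses only a convergent subsequence and Bessel's inequality. It implies (4) whenever $B(\widetilde{\boldsymbol\gamma}^*)\ge2C_\ell\epsilon$.

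2. *Original formula.* Part (b) keeps every term of $B$ and changes the multiplier, as in [4], [5]. Its proof is the classical separation argument. The alternating functions from part (a) supply the required convexity in one line, in place of Lyapunov's theorem or its weak form [8].

3. *Size of $\epsilon$.* The proof shows that $\epsilon$ is at least half the diameter of $\mathcal F$, whatever the depth and width. Hence none of (4)–(6) can be driven to zero by enlarging the network. This limitation belongs to the hypotheses of [1]. We make no such claim about approximating the convex hull of a model class, as assumed in [5], [6].

**Remark 1.** The set $\Lambda$ is unspecified in [1]. The symmetric interval in part (b) serves only to obtain the stated value of $C_B$. For any other $\Lambda$, the same proof applies with $C_B$ replaced by a Lipschitz constant of the SGNN in its shift operators, which is finite by compactness.

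The derivation of $C_B$ in [1] also needs such a condition, because it infers $\|\mathbf H\|\le1$ from $|h|\le1$. On the three-node path, take $\Lambda=[0,3]$ and $h=1-\lambda_1\lambda_2/9$, and let $\mathbf S_1,\mathbf S_2$ be the Laplacians of the two single edges. Then $\mathbf z=(1,0,-1)^\top$ gives $\mathbf z^\top\mathbf H\mathbf z=2+1/9>\|\mathbf z\|^2$.

### C. Sharpness

The next result explains why we do not prove (4) as printed.

**Proposition 1.** *For every $\kappa<2$ there is an instance satisfying (F1), (F2) and Assumptions 1–6, with a convex loss and a strictly feasible SGNN, such that for all $0<\tau<1/2$,*
$$
C_\ell=\epsilon=1,\qquad\widetilde{\boldsymbol\gamma}^*=\mathbf 0,\qquad\mathbb P-\mathbb D>\kappa .
$$

*Proof.* See Appendix C. ∎

In these instances the right side of (4) tends to $1$ as $\tau\to0$. Thus (4) fails, and the factor two in (5) is optimal.

The faulty step in [1] is the appeal to the perturbation inequality [12, Eq. (5.57)]. That inequality says that tightening raises the optimal value by *at least* $\mathbf b^\top\widetilde{\boldsymbol\gamma}^*$, whereas the argument needs an upper bound.

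**Remark 2.** The convergence result [1, Theorem 3] compares the primal-dual iterates only with $\mathbb D$, so it is unaffected. Adding (5) or (6) to its bound gives a corrected form of [1, Corollary 1].

## V. Conclusions

An SGNN can approximate a decomposable class to accuracy $\epsilon$ only if that class has diameter at most $2\epsilon$. This fact bounds the duality gap of variance-constrained learning by $2C_\ell\epsilon$, and the constant is sharp. The original formula fails with the multipliers of the generalized problem and holds with those of the tightened one. The variance bound holds as stated and follows from counting single edge changes. A gap bound that vanishes as the network grows would require a different approximation hypothesis.

## Appendix A: Proof of Theorem 1

Assumption 3, applied to a variable uniform on two points, shows that $\sigma$ is $1$-Lipschitz. Hence it is $s$-Lipschitz.

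**Reduction to one flip.** Let $\mathbf S$ be the realization with every random edge in its likelier state, ties broken arbitrarily. Let $\boldsymbol\Phi^\circ$ be the output when all shift operators equal $\mathbf S$. A *flip* $e$ puts one edge of one shift operator in its other state, and $\boldsymbol\Phi^e$ is the output when $e$ is the only flip.

Flips are independent, with probabilities $\pi_e$ equal to $\min(p,1-p)$ or $\min(q,1-q)$. Thus $\pi_e^2\le4R$. It follows that $\pi_e=\pi_e(1-\pi_e)+\mathcal O(R)$ and that two or more flips occur with probability $\mathcal O(R)$. The outputs lie in a finite set independent of $p$ and $q$, so
$$
n\operatorname{Var}[\boldsymbol\Phi_{\mathcal H}]\le\|\boldsymbol\Phi_{\mathcal H}-\boldsymbol\Phi^\circ\|_*^2\le\sum_e\pi_e(1-\pi_e)\|\boldsymbol\Phi^e-\boldsymbol\Phi^\circ\|^2+\mathcal O(R). \tag{7}
$$

**Effect on a filter.** A flip changes the $k$th shift operator of some filter by a matrix $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le2$. The filter changes by $\mathbf A\boldsymbol\Delta\mathbf S^{k-1}$, where $\mathbf A=\sum_{i\ge k}h_i\mathbf S^{i-k}$.

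Since $\mathbf S$ is symmetric, it has eigenvalues $\mu,\lambda$ with $|\mu|=\|\mathbf S\|$ and $|\sum_{i\ge k}h_i\lambda^{i-k}|=\|\mathbf A\|$. Then $\|\mathbf A\|\|\mathbf S\|^{k-1}$ is the absolute slope of the affine map $z\mapsto h(\mu,\dots,\mu,z,\lambda,\dots,\lambda)$, with $z$ in position $k$. By Assumption 1, the filter therefore changes by at most $2C_L$ in norm.

**Effect on the output.** Every other filter is a polynomial in $\mathbf S$ with eigenvalues of the form $h(\lambda,\dots,\lambda)$, so it has norm at most $1$. Applying the triangle inequality along (1) gives
$$
\|\boldsymbol\Phi^e-\boldsymbol\Phi^\circ\|\le2C_Ls^LN\|\mathbf x\|,
$$
where $N$ counts the paths of features from input to output that use the affected filter.

In each layer the numbers $N$ sum to $F^{L-1}$, and none exceeds $F^{L-2}$. Hence the sum of $N^2$ over all filters is at most $LF^{2L-3}$. For each filter, the weights $\pi_e(1-\pi_e)$ sum to $K(M_dp(1-p)+M_aq(1-q))$. Substituting in (7) gives (3). ∎

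## Appendix B: Proof of Theorem 2

### Part (a)

**Alternating functions.** The variable $(\|\mathbf E_1\|/\tau)^{n^2}$ is uniform on $[0,1]$. Its binary digits give independent fair signs $r_1,r_2,\ldots:\widetilde{\mathcal M}\to\{-1,1\}$. (Any other non-atomic law provides such signs by repeated halving.) The signs are orthonormal, so Bessel's inequality gives
$$
\mathbb E[r_j\phi]\to0 \tag{8}
$$
for bounded $\phi$, and then by truncation for every integrable $\phi$.

Given $f,f'\in\mathcal F$, put
$$
m=\tfrac12(f+f'),\qquad w=\tfrac12(f-f'),\qquad f_j=m+r_jw. \tag{9}
$$
The function $f_j$ equals $f$ where $r_j=1$ and $f'$ elsewhere, so $f_j\in\mathcal F$ by (F2).

**Diameter.** By Assumption 4, choose $\mathcal H_j$ with $\|f_j-\widetilde{\boldsymbol\Phi}_{\mathcal H_j}\|_*\le\epsilon$. Pass to a subsequence along which $\mathcal H_j\to\mathcal H$. The SGNN is continuous on the compact set $\widetilde{\mathcal M}\times\Theta$, so $\widetilde{\boldsymbol\Phi}_{\mathcal H_j}\to\widetilde{\boldsymbol\Phi}_{\mathcal H}$ uniformly. Hence
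$$
\epsilon^2+o(1)\ \ge\ \|r_jw+m-\widetilde{\boldsymbol\Phi}_{\mathcal H}\|_*^2\ \ge\ \|w\|_*^2+2\,\mathbb E\big[r_j\,w^\top(m-\widetilde{\boldsymbol\Phi}_{\mathcal H})\big].
$$
The last term tends to zero by (8). Therefore $\|f-f'\|_*=2\|w\|_*\le2\epsilon$.

**Duality gap.** Let $f$ be the output of a feasible SGNN, and let $f'$ be the output of an SGNN minimizing $J$ without constraints. Both belong to $\mathcal F$ by (F1), so
$$
\mathbb P\le J(f)\le J(f')+2C_\ell\epsilon=\mathcal D(\mathbf 0)+2C_\ell\epsilon\le\mathbb D+2C_\ell\epsilon .
$$
This proves (5). ∎

### Part (b)

**Approximation.** By Assumption 4 and Lemma 1 in Appendix D, each $f\in\mathcal F$ admits an output $\boldsymbol\Phi=\boldsymbol\Phi_{\mathcal H}$ with $\|\boldsymbol\Phi-f\|_*\le\delta$. The Cauchy–Schwarz inequality gives
$$
\mathbb E[\mathbf 1^\top(f-\boldsymbol\Phi)]\le\sqrt n\,\delta,\qquad\|\boldsymbol\Phi\|_*^2-\|f\|_*^2\le2\,\mathbb E[\boldsymbol\Phi^\top(\boldsymbol\Phi-f)]\le2C_y\delta .
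$$
Thus, for $(z_0,\mathbf z)=(J(f),\mathbf g(f)+\mathbf b)$, some $\mathcal H\in\Theta$ satisfies
$$
J(\boldsymbol\Phi_{\mathcal H})\le z_0+C_\ell\delta,\qquad\mathbf g(\boldsymbol\Phi_{\mathcal H})\le\mathbf z. \tag{10}
$$
Let $\mathcal K\subset\mathbb R^3$ be the closure of the set of these points. It is compact because $\|f\|_*\le C_y+\delta$. Since $\Theta$ is compact, every point of $\mathcal K$ admits an $\mathcal H$ satisfying (10).

**Convexity.** For the functions in (9), we have
$$
\psi(f_j)=\tfrac12\big(\psi(f)+\psi(f')\big)+\tfrac12r_j\big(\psi(f)-\psi(f')\big)
$$
for each of the three integrands $\psi$ defining $J$ and $\mathbf g$. Taking expectations and using (8) shows that the closed set $\mathcal K$ contains the midpoint of any two of its points. It is therefore convex.

**Separation.** Fix $a<\mathbb P-C_\ell\delta$. By (10), the compact convex set $\mathcal K$ misses the closed convex set $\{z_0\le a,\ \mathbf z\le\mathbf 0\}$. Strict separation gives $(\alpha,\boldsymbol\gamma)$ such that
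$$
\alpha(z_0-a)+\boldsymbol\gamma^\top\mathbf z>0\quad\text{on }\mathcal K .
$$
The coefficients are nonnegative because the second set is unbounded below in each coordinate. By compactness, the inequality survives a small increase of $\alpha$, so we may rescale to $\alpha=1$. Then
$$
a\le\widetilde{\mathcal D}(\boldsymbol\gamma)+\mathbf b^\top\boldsymbol\gamma\le\widetilde{\mathcal D}(\boldsymbol\gamma^{\mathbf b})+\mathbf b^\top\boldsymbol\gamma^{\mathbf b}\le\mathbb D+\mathbf b^\top\boldsymbol\gamma^{\mathbf b},
$$
where the last step holds because (F1) gives $\widetilde{\mathcal D}\le\mathcal D$. Letting $a\uparrow\mathbb P-C_\ell\delta$ proves (6). ∎

## Appendix C: Proof of Proposition 1

**Instance.** Take $n=4$ with edges $\{1,2\}$ and $\{3,4\}$, each dropped with probability $1/2$, and use the Laplacian. Let $L=F=K=1$ and $\Lambda=[-3,3]$. Let $\Theta=\{|h_0|+3|h_1|\le1\}$, which comprises all filters with $|h|\le1$ on $\Lambda$ and gives $C_L=1/3$.

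For $0<t<1$, put $a=1-t$ and $d=1-t^2$. The leaky ReLU $\sigma(z)=\max(z,az)$ is $1$-Lipschitz and fixes zero, so it satisfies Assumptions 2 and 3. Set
$$
\mathbf x=\tfrac12(1,1,-d,-d)^\top,\qquad\mathbf y=\tfrac12(-a,-a,1,1)^\top,\qquad c(\mathbf z)=\|\mathbf z-\mathbf y\|,
$$
and choose $4C_f=t-t^2+t^3$ and $C_s=1$.

Every realization annihilates $\mathbf x$, so $\boldsymbol\Phi_{\mathcal H}=\sigma(h_0\mathbf x)$. The outputs are exactly $\theta\mathbf u$ and $\theta\mathbf v$ with $0\le\theta\le1$, where
$$
\mathbf u=\tfrac12(1,1,-ad,-ad)^\top,\qquad\mathbf v=\tfrac12(-a,-a,d,d)^\top .
$$
They lie in the unit ball, as does $\mathbf y$. Let $\mathcal F$ consist of all measurable functions with values in that ball. Then (F1) and (F2) hold, and the zero network is within distance $1$ of every $f\in\mathcal F$. Hence Assumptions 4–6 hold with $\epsilon=C_\ell=C_y=1$.

The second constraint is strict throughout $\mathcal F$. For the first, we have
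$$
\mathbf 1^\top\mathbf v=t-t^2\ <\ 4C_f\ <\ \mathbf 1^\top\mathbf y=t\ <\ \mathbf 1^\top\mathbf u=t+t^2-t^3. \tag{11}
$$
In particular, $\mathbf u$ and the constant function $\mathbf y$ are strictly feasible.

**Multiplier.** Since $J\ge0$ and $J(\mathbf y)=0$, we have $\widetilde{\mathcal D}(\mathbf 0)=0$. Every other $\boldsymbol\gamma\ge\mathbf 0$ gives $\widetilde{\mathcal D}(\boldsymbol\gamma)\le\boldsymbol\gamma^\top\mathbf g(\mathbf y)<0$. Thus $\widetilde{\boldsymbol\gamma}^*=\mathbf 0$ is the unique maximizer.

**Primal value.** By (11), the feasible outputs are the vectors $\theta\mathbf u$ with
$$
\frac{1-t+t^2}{1+t-t^2}\le\theta\le1 .
$$
As $t\to0$, they converge uniformly to the unit vector $\mathbf e=\frac12(1,1,-1,-1)^\top$, while $\mathbf y\to-\mathbf e$. Hence $\mathbb P\to2$.

**Dual value.** We have
$$
t\,\mathbf 1^\top\mathbf u+(1-t)\mathbf 1^\top\mathbf v=t-t^2+2t^3-t^4\ge4C_f,
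$$
so $t\,\mathbf g(\mathbf u)+(1-t)\mathbf g(\mathbf v)\le\mathbf 0$. Averaging the Lagrangian at $\mathbf u$ and $\mathbf v$ gives, for every $\boldsymbol\gamma\ge\mathbf 0$,
$$
\mathcal D(\boldsymbol\gamma)\le t\,c(\mathbf u)+(1-t)c(\mathbf v)\le2t+t^2 .
$$
Therefore $\mathbb P-\mathbb D>\kappa$ for small $t$. Neither value depends on $\tau$. ∎

## Appendix D: Lemma and Proof

This lemma is needed only for Theorem 2(b). Its layer-by-layer induction is the standard one of [13].

**Lemma 1.** *Under Assumptions 1 and 2, with $\Lambda$ and $\rho$ as in Theorem 2(b), we have $\|\widetilde{\boldsymbol\Phi}_{\mathcal H}-\boldsymbol\Phi_{\mathcal H}\|\le C_B\tau$.*

*Proof.* Choose $\lambda_k=\pm\rho$ successively so that all nonzero terms of $h(\boldsymbol\lambda)$ have the same sign. Do the same, separately, for the slope $\sum_{k\ge1}h_k\lambda_2\cdots\lambda_k$ of $h$ in $\lambda_1$. Assumption 1 gives
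$$
\sum_{k\ge0}|h_k|\rho^k\le1,\qquad\sum_{k\ge1}|h_k|\rho^{k-1}\le C_L .
$$
Replacing one factor at a time shows that
$$
\|\widetilde{\mathbf S}_k\cdots\widetilde{\mathbf S}_1-\mathbf S_k\cdots\mathbf S_1\|\le k\rho^{k-1}\tau .
$$
Thus every filter satisfies $\|\mathbf H\|,\|\widetilde{\mathbf H}\|\le1$ and $\|\widetilde{\mathbf H}-\mathbf H\|\le KC_L\tau$, so
$$
\|\widetilde{\mathbf H}\widetilde{\mathbf z}-\mathbf H\mathbf z\|\le\|\widetilde{\mathbf z}-\mathbf z\|+KC_L\tau\|\mathbf z\|.
$$
With $a_\ell=C_\sigma^\ell F^{\ell-1}\|\mathbf x\|$, induction in (1) yields $\|\mathbf x_\ell^i\|\le a_\ell$ and $\|\widetilde{\mathbf x}_\ell^i-\mathbf x_\ell^i\|\le\ell KC_L\tau a_\ell$ for $\ell\ge1$. The case $\ell=L$ is the claim. ∎
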